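# Semi-Infinite Programs Whose Index Dimension Cannot Be Lowered by Any Smooth KKT-Preserving Reformulation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether a semi-infinite programming (SIP) problem with an $m$-dimensional index set can be rewritten, using finitely many additional variables, with an index set of lower dimension. For every $m\ge2$ the answer is negative for the constraint that a quadratic polynomial with variable coefficients be at most one on a box. Any differentiable reformulation, convex or not, that preserves stationary points and has constraint gradients Lipschitz in the index needs $m$ index dimensions. For gradients that are Hölder continuous with exponent $\gamma$ the bound is $\gamma m$, and this threshold is sharp. The same bounds hold for the cone of positive semidefinite matrices of order $m+1$. For compact convex analytic reformulations with a Slater point, the bound $m$ holds on a nonempty open set of analytic linear SIP problems. The proofs rest on a rigidity theorem for Borel functions that satisfy linear relations along hyperplanes.

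**Key Words:** Semi-infinite programming, KKT system, aggregated constraint, index dimension, lifts of convex sets.

## 1 Introduction

A semi-infinite programming (SIP) problem has the form

$$\min\{f(x):x\in X\},\qquad X=\{x\in R^n: g(x,v)\le0,\ \forall\,v\in V\},\tag{1.1}$$

where $V\subset R^m$ is a compact box with nonempty interior and $f,g$ are of class $C^2$. We call $m$ the **index dimension**. Put $V(x)=\{v\in V:g(x,v)=0\}$. A point $x\in X$ is **stationary** if the KKT system

$$\nabla f(x)+\sum_{i=1}^p u_i\nabla_xg(x,v^i)=0,\qquad u_i>0,\quad v^i\in V(x),\tag{1.2}$$

has a solution for some $p\ge0$. The points $v^i$ are the attainers.

Qi, Ling, Tong and Zhou [13] solve (1.2) by a Newton-type method. They express feasibility through one aggregated constraint, taken from [17]:

$$G(x)=\int_V[g(x,v)]_+\,dv\le0.\tag{1.3}$$

This does not remove the index set. The gradient of $G$ vanishes at every feasible $x$ for which $V(x)$ has measure zero, so (1.3) cannot supply the multipliers. Their system therefore keeps $m$ unknowns for each attainer, in addition to an $m$-fold integral.

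Could a better reformulation remove the index set, or at least lower its dimension, while keeping smoothness and the stationary points? With additional variables this is sometimes possible. Let $e$ map $V$ onto the unit sphere of $R^{m+1}$ by spherical coordinates. The constraint $e(v)^Tx\le x_0$, $v\in V$, has an $m$-dimensional family of distinct active gradients at the origin. Yet it is the projection of

$$y_{j-1}\cos w+x_{j+1}\sin w\le y_j,\qquad w\in[0,2\pi],\quad j=1,\dots,m,\tag{1.4}$$

where $y_0=x_1$ and $y_m=x_0$ (compare [2]). The index set of (1.4) has dimension one.

In this paper we show that no such reduction is possible in general, even by one dimension. Let $m\ge2$ and

$$g(x,v)=q_x(v)-1,\tag{1.5}$$

where $q_x$ is the polynomial of degree at most $D$, $D\ge2$, with coefficient vector $x$. By Theorem 4.1, a differentiable reformulation of (1.5) that preserves stationarity, and whose constraint gradients are Lipschitz in the index, has index dimension at least $m$. The number of variables is unrestricted. No convexity, constraint qualification or algebraic structure is assumed.

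Theorem 4.2 shows that the obstruction survives analytic perturbations of suitable data, provided the reformulation is compact, convex and subanalytic and has a Slater point.

The closest earlier work concerns lifts of convex sets [5]. Fawzi [4], Averkov [1] and Saunderson [14] excluded lifts over products of small semidefinite cones and, more generally, of cones with short chains of faces. Those arguments do not bound the index dimension, because nonnegative polynomials in one variable already give arbitrarily long chains. Li and Shu [11] use the dimension of the set of extreme points to bound the size of a semidefinite lift, which is a different quantity.

Scheiderer proved that closed convex hulls of semialgebraic curves are semidefinite representable [15], and that those of surfaces need not be [16]. This separates dimensions one and two for linear reformulations with semialgebraic data. To our knowledge, no separation was known between higher dimensions, or between dimensions one and two for a polynomial problem and arbitrary smooth reformulations. Preservation of stationary points under smooth parametrizations is studied in [10].

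The question resembles Hilbert's thirteenth problem on superpositions of functions of fewer variables [9, 19], and so does the main difficulty. A reformulation represents one attainer $v$ by several new attainers. Even for smooth data these may depend on $v$ very irregularly, and each might carry only some of the digits of $v$. We rule this out by a rigidity theorem. Its proof follows the usual route for functional equations, from measurability to continuity to differentiability [7]. Timorin [18] obtained related rationality results for smooth maps that send lines into hyperplanes.

Section 2 contains definitions and lemmas. The rigidity theorem is proved in Section 3 and the lower bounds in Section 4. Section 5 treats examples and sharpness, and Section 6 concludes.

We write $\mathcal H^s$ for $s$-dimensional Hausdorff measure and $\nabla\pi$ for the transposed Jacobian of a map $\pi$. For $\Lambda\subset R^N$, $\operatorname{cone}\Lambda$ is the convex cone generated by $\Lambda$, and $R_+\Lambda$ consists of $0$ and the positive multiples of elements of $\Lambda$. A property holds **generically** on an open subset of an affine space if it holds outside a meager subset.

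## 2 Some Preliminaries

**Definition 2.1** *A reformulation of $X$ consists of a set*

$$Z=\{z\in R^N:h(z,w)\le0,\ \forall\,w\in W\}$$

*and a differentiable map $\pi:R^N\to R^n$ with $\pi(Z)=X$. Here $W$ is a compact metric space, $h$ is differentiable in $z$, and $h$ and $\nabla_zh$ are continuous. The reformulation preserves stationarity at $\bar z\in Z$ if, for every linear $f$, the point $\pi(\bar z)$ is stationary for $f$ on $X$ if and only if $\bar z$ is stationary for $f\circ\pi$ on $Z$.*

Stationarity on $Z$ is defined as in (1.2), with active set $W(\bar z)$. Since $W$ may be disconnected, several families of constraints are allowed, as are finitely many further inequalities and equations.

Call the reformulation **convex** if $\pi$ is affine, $h$ is convex in $z$, and there is a Slater point, that is, a point $z$ with $h(z,w)<0$ for all $w$.

**Lemma 2.1** *If $g$ is convex in $x$ and has a Slater point, then every convex reformulation preserves stationarity at every point.*

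**Proof.** In both problems, stationarity for a linear objective is equivalent to optimality [6]. Since $\pi(Z)=X$, the point $\bar z$ is optimal exactly when $\pi(\bar z)$ is. ∎

We use the following facts on Baire category in open subsets of Euclidean spaces [8, Sections 8 and 18].

- A Borel map is continuous when restricted to a suitable dense $G_\delta$ set. A nonmeager Borel set is comeager in some ball.
- Preimages of meager sets under continuous open maps are meager.
- (Kuratowski–Ulam) The generic section of a meager subset of a product is meager.
- A closed subset of a product, all of whose sections are nonempty, has a Borel selection.

We also use standard properties of semialgebraic and globally subanalytic sets [3]. Each class is closed under first-order definitions. We call its members, and maps with graphs in it, **definable**.

- An infinite definable set contains an arc.
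- A definable set with finite fibers over $R^N$ is a finite union of graphs of $C^1$ maps on $C^1$ submanifolds of $R^N$.
- A definable family of nonempty sets has a definable selection.
- Bounded definable functions of one variable have one-sided limits.
- Definable maps are Borel and do not raise dimension, and $\dim(\operatorname{cl}S\setminus S)<\dim S$ for nonempty definable $S$.

The next lemma is a version of a classical fact on separately rational functions; see [12].

**Lemma 2.2** *Let $I$ be an open interval, $B$ an open ball, and $\psi:I\times B\to R$. Suppose that each $\psi(t,\cdot)$ is rational, and that each $\psi(\cdot,w)$ is a quotient of polynomials of degree at most $d$, all denominators being free of zeros on these domains. Then $Q\psi=P$ for some polynomials $P$ and $Q\ne0$.*

**Proof.** Fix distinct $t_0,\dots,t_{2d}\in I$. The conditions $P(t_j,w)=Q(t_j,w)\psi(t_j,w)$ are $2d+1$ linear equations over the field $R(w)$. Their unknowns are the $2d+2$ coefficients of two polynomials $P,Q$ of degree at most $d$ in $t$. Take a nonzero solution and clear denominators.

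For fixed $w$, write $\psi(\cdot,w)=P_w/Q_w$. Then $PQ_w-QP_w$ has degree at most $2d$ in $t$ and has $2d+1$ zeros, so it vanishes. Thus $P=Q\psi$. Finally, $Q=0$ would force $P=0$. ∎

**Lemma 2.3** *Let $D_1,\dots,D_r$ be distinct hyperplanes through the origin of $R^m$, $m\ge2$. Let $F_1,\dots,F_r$ be vectors in a Euclidean space $E$, any $r-1$ of which span $E$. There is $\eta>0$ with the following property. If $\alpha$ is a continuous map from an open ball $\Omega\subset R^m$ to $E$, and*

$$|F_j^T(\alpha(\theta')-\alpha(\theta))|\le\eta\|\alpha(\theta')-\alpha(\theta)\|\quad\text{whenever }\theta'-\theta\in D_j,$$

*then $\alpha$ belongs to the Sobolev space $W^{1,2}_{\rm loc}(\Omega)$.*

**Proof.** Let $\varphi=\chi\alpha$ with $\chi\in C_c^\infty(\Omega)$, and write $\Delta_y\varphi=\varphi(\cdot+y)-\varphi$. Since $\Delta_y\varphi=\chi\Delta_y\alpha+O(\|y\|)$, for small $y\in D_j$ we have

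$$\|F_j^T\Delta_y\varphi\|_{L^2}^2\le2\eta^2\|\Delta_y\varphi\|_{L^2}^2+O(\|y\|^2).\tag{2.1}$$

Take $y=te$, where $e$ runs through an orthonormal basis of $D_j$. Average over $t\in(0,\delta)$ and sum over $e$ and $j$. The average of $|\exp(it\sigma)-1|^2$ lies between two positive constant multiples of $\min\{1,\delta^2\sigma^2\}$.

The normals of the $D_j$ are pairwise nonparallel. Hence there is $c_0>0$ such that, for each $\omega\in R^m$, the projection of $\omega$ on $D_j$ has length at least $c_0\|\omega\|$ for all but at most one $j$. The corresponding vectors $F_j$ span $E$. Put

$$I(\delta)=\int\min\{1,\delta^2\|\omega\|^2\}\,\|\hat\varphi(\omega)\|^2d\omega<\infty.$$

Plancherel's theorem and (2.1) now give

$$c_1I(\delta)\le c_2\eta^2I(\delta)+O(\delta^2),$$

where $c_1,c_2>0$ depend only on the $D_j$ and $F_j$. If $c_2\eta^2<c_1$, then $I(\delta)=O(\delta^2)$. Fatou's lemma yields $\int\|\omega\|^2\|\hat\varphi\|^2d\omega<\infty$. ∎

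## 3 A Rigidity Theorem

Throughout this section $m\ge2$. For $\theta=(s,c)\in R^{m-1}\times R$ and $\xi\in R^{m-1}$, put

$$v(\theta,\xi)=(\xi,\ s^T\xi+c),\qquad H_\theta=\{v(\theta,\xi):\xi\in R^{m-1}\}.$$

The map $(\theta,\xi)\mapsto v(\theta,\xi)$ is continuous and open.

Let $U\subset R^m$ be open and let $\beta:U\to R^N$ be Borel. Let $O$ be a nonempty open subset of $U$ or of $H_\theta\cap U$. A **relation** for $\beta$ on $O$ is a vector $q$ of polynomials, in $v$ or in $\xi$ respectively, such that $q^T\beta=0$ generically on $O$. Denote by $\Theta(\beta)$ the set of $\theta$ for which $\beta$ has a nonzero relation on some nonempty open subset of $H_\theta\cap U$.

**Theorem 3.1** *If $\Theta(\beta)$ is not meager, then $\beta$ has a nonzero relation on some nonempty open subset of $U$.*

**Proof.** We use induction on $N$, the case $N=0$ being vacuous. Write $\beta=(\beta',\beta_N)$, and split other $N$-vectors in the same way. By the induction hypothesis we may assume that $\Theta(\beta')$ is meager.

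*Step 1. A unique relation on each hyperplane.* By countability, there are an open ball $J\subset R^{m-1}$ and an integer $d\ge0$ such that, for a nonmeager set of $\theta$, we have $v(\theta,\operatorname{cl}J)\subset U$ and $\beta$ has a nonzero relation of degree at most $d$ on $v(\theta,J)$. Fix $J$ and take $d$ minimal.

Let $F(v)$ list the products of the components of $\beta(v)$ with the monomials in $\xi$ of degree at most $d$. Then $q^T\beta=\alpha^TF$, where $\alpha$ is the coefficient vector of $q$.

Let $U_0$ be a dense $G_\delta$ subset of $U$ on which $\beta$ is continuous, and put $J_\theta=\{\xi\in J:v(\theta,\xi)\in U_0\}$. Consider only $\theta$ with $v(\theta,\operatorname{cl}J)\subset U$. By the Kuratowski–Ulam theorem, there is a sequence $(\zeta^k)$ dense in $J$ such that, for generic $\theta$, the set $J_\theta$ is comeager in $J$ and contains every $\zeta^k$.

For such $\theta$, continuity shows that a relation on $v(\theta,J)$ holds at every $\xi\in J_\theta$. It also shows that the relations of degree at most $d$ form the kernel of the matrix

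$$\sum_k2^{-k}\frac{FF^T}{1+\|F\|^2}\big(v(\theta,\zeta^k)\big).$$

This matrix is Borel in $\theta$, so a unit vector in its kernel can be chosen in a Borel way wherever the kernel is nontrivial. We obtain a ball $\Omega_0$, a comeager set $\Theta_0\subset\Omega_0$, and nonzero relations $q(\theta,\cdot)$, $\theta\in\Theta_0$, whose coefficient vectors $\alpha(\theta)$ are continuous on $\Theta_0$.

Removing a meager set, we may assume that $\Theta_0$ misses $\Theta(\beta')$ and that no $\theta\in\Theta_0$ admits a nonzero relation of degree below $d$ on $v(\theta,J)$. Then $q_N\ne0$, the vector $q$ has degree $d$, and its entries have no common factor.

Let $\tilde q$ be a relation of degree at most $d$ on any nonempty open part of $v(\theta,J)$. Then $q_N\tilde q'-\tilde q_Nq'$ is a relation for $\beta'$, so it is zero. Thus $\tilde q$ is a rational multiple of $q$. The multiplier is a polynomial by coprimality, and a constant by degree.

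*Step 2. Choice of nodes.* Fix $\theta^*\in\Theta_0$, and put $\alpha^*=\alpha(\theta^*)$ and $E=(\alpha^*)^\perp$. Shrink $\Omega_0$ around $\theta^*$ and rescale so that $\alpha$ is bounded and $\alpha-\alpha^*\in E$.

By Step 1, the vectors $F(v(\theta^*,\xi))$ with $\xi\in J_{\theta^*}\cap J'$ span $E$ for every ball $J'\subset J$. Moreover $\theta^*\notin\Theta(\beta')$. Hence we can choose distinct $\xi^1,\dots,\xi^r\in J_{\theta^*}$ such that, with $v^j=v(\theta^*,\xi^j)$ and $F_j=F(v^j)$:

(a) any $r-1$ of the vectors $F_j$ span $E$;

(b) the map $P\mapsto\big(P(\xi^j)^T\beta'(v^j)\big)_{j\le r}$ is injective on polynomial $(N-1)$-vectors of degree at most $2d+1$.

Let $\eta>0$ be small in terms of these data. Choose balls $B_j\subset U\cap(J\times R)$ around $v^j$ on which the restriction of $\beta$ to $U_0$ stays very close to $\beta(v^j)$. Choose a ball $\Omega\subset\Omega_0$ around $\theta^*$ such that $v(\theta,\xi^j)\in B_j$ for all $\theta\in\Omega$ and all $j$.

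*Step 3. Passing to nongeneric points.* The map that sends $(v,s)$ to the parameter of the hyperplane of slope $s$ through $v$ is continuous and open. By the Kuratowski–Ulam theorem, there is a comeager set $U_1\subset U_0$ such that $\Theta_0$ is dense in $\{\theta\in\Omega_0:v\in H_\theta\}$ for every $v\in U_1$.

For each $v\in B_j$, choose points $v_k\to v$ in $U_1$ such that $\beta(v_k)$ converges. Call the limit $\tilde\beta(v)$, and put $\tilde F(v)=\lim F(v_k)$. If the balls $B_j$ are small enough, then $\|\tilde F-F_j\|\le\eta$ on $B_j$, and (b) remains true when each $\beta'(v^j)$ is replaced by any value of $\tilde\beta'$ on $B_j$.

Let $\theta\in\Theta_0\cap\Omega$ and $v\in H_\theta\cap B_j$. There are $\theta_k\to\theta$ in $\Theta_0$ with $v_k\in H_{\theta_k}$. Since $\alpha(\theta_k)^TF(v_k)=0$, we get

$$\alpha(\theta)^T\tilde F(v)=0.\tag{3.1}$$

Consequently, if $\theta,\theta'\in\Theta_0\cap\Omega$ and their hyperplanes have a common point in $B_j$, then

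$$|F_j^T(\alpha(\theta')-\alpha(\theta))|\le\eta\|\alpha(\theta')-\alpha(\theta)\|.\tag{3.2}$$

*Step 4. Continuity.* Fix any $\theta\in\Omega$. Let $o(\rho)$ be the diameter of the set of values of $\alpha$ at points of $\Theta_0$ within distance $\rho$ of $\theta$. Let $o=\lim_{\rho\downarrow0}o(\rho)$.

For each $j$, the hyperplanes that cross $H_\theta$ at a point of $B_j$ form an open set whose closure contains $\theta$. Choose one of them, $\theta^j\in\Theta_0\cap\Omega$, within distance $\rho$ of $\theta$. Every hyperplane close enough to $H_\theta$ also meets $H_{\theta^j}$ in $B_j$. Applying (3.2) twice gives

$$|F_j^T(\alpha(\theta')-\alpha(\theta''))|\le2\eta\,o(\rho)$$

for all $\theta',\theta''\in\Theta_0$ close enough to $\theta$.

By (a), it follows that $o\le C\eta\,o$, where $C$ depends only on the $F_j$. So $o=0$ if $\eta$ is small. Hence $\alpha$ extends continuously to $\Omega$. The limit argument of Step 3 now gives (3.1) and (3.2) for all $\theta,\theta'\in\Omega$.

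*Step 5. Differentiation.* Let $D_j=\{(s,c):s^T\xi^j+c=0\}$. If $\theta'-\theta\in D_j$, then both hyperplanes contain $v(\theta,\xi^j)\in B_j$. By (3.2) and Lemma 2.3, $\alpha-\alpha^*\in W^{1,2}_{\rm loc}(\Omega)$. So for almost every $\theta$, the derivatives of $\alpha$ in finitely many prescribed directions exist and are given by its weak gradient.

Put

$$L_k=\frac{\partial}{\partial s_k}-\xi_k\frac{\partial}{\partial c},\qquad k=1,\dots,m-1.$$

For almost every $\theta$, $L_kq$ is a polynomial vector in $\xi$ of degree at most $d+1$. At $\xi=\xi^j$, the operator $L_k$ differentiates in a direction along which the point $v(\theta,\xi^j)$ does not move. By (3.1), both $q(\theta,\xi^j)$ and $L_kq(\theta,\xi^j)$ are therefore orthogonal to $\tilde\beta(v(\theta,\xi^j))$.

Eliminating $\tilde\beta_N$, we find that $q_NL_kq'-q'L_kq_N$ is orthogonal to $\tilde\beta'$ at every node. Its degree is at most $2d+1$. By the perturbed form of (b),

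$$q_NL_kq'-q'L_kq_N=0\quad\text{identically in }\xi,\text{ for almost every }\theta\in\Omega.\tag{3.3}$$

*Step 6. Rationality.* Choose balls $\Omega_1\subset\Omega$ and $J_1\subset J$ with $q_N\ne0$ throughout $\Omega_1\times J_1$. For fixed $\xi\in J_1$, the map $\theta\mapsto-q'/q_N$ is continuous and belongs to $W^{1,2}_{\rm loc}$. By (3.3) it is constant on the sections $s^T\xi+c={\rm const}$ of $\Omega_1$. Hence

$$-q'(\theta,\xi)/q_N(\theta,\xi)=\psi(v(\theta,\xi))$$

for a function $\psi$ on the open set $U_2=v(\Omega_1\times J_1)$.

Take two hyperplanes from $\Omega_1$ that cross at a point $v^0$ over $J_1$. Choose affine coordinates $(t,w)$ at $v^0$ such that the first hyperplane is $t=0$ and the $t$-axis lies in the second. Near $v^0$, each set $t={\rm const}$ and each line $w={\rm const}$ lies in a hyperplane from $\Omega_1$. Lemma 2.2, applied to each component, gives $Q\psi=P$ near $v^0$, with a polynomial vector $P$ and a scalar polynomial $Q\ne0$.

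Every $v\in U_1\cap U_2$ lies on a hyperplane from $\Theta_0\cap\Omega_1$, so $\beta_N(v)=\psi(v)^T\beta'(v)$. Thus $Q\beta_N-P^T\beta'=0$ generically near $v^0$. ∎

We now turn rigidity into a bound on dimension.

**Theorem 3.2** *Let $U\subset R^m$ be nonempty and open, $\Lambda\subset R^N$ compact, and $\beta^1,\dots,\beta^r:U\to R_+\Lambda$ Borel. Suppose that for every hyperplane $H$ meeting $U$ there is a linear subspace $B(H)\subset R^N$ such that, for $v\in U$,*

$$v\in H\iff\beta^i(v)\in B(H)\ \text{ for all }i.\tag{3.4}$$

*Then $\mathcal H^m(\Lambda)>0$.*

**Proof.** Stack the $\beta^i$ into one vector $\beta$. Choose a ball $U'\subset U$ on which the relations for $\beta$ have the largest possible rank over the field $R(v)$. Solve a maximal independent set of these relations, and shrink $U'$ to avoid the zeros of the denominator. This gives a subvector $\beta^\circ$ of $\beta$, polynomial matrices $M^i$, and a polynomial $Q$ without zeros in $U'$, such that

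$$Q\beta^i=M^i\beta^\circ\quad\text{generically on }U'.\tag{3.5}$$

By maximality, $\beta^\circ$ has no nonzero relation on any nonempty open subset of $U'$.

Let $C^i(\theta)$ be formed by placing side by side the coefficient matrices of the polynomial $\xi\mapsto M^i(v(\theta,\xi))$. Its entries are polynomials in $\theta$, and

$$\operatorname{range}M^i(v)\subset\operatorname{range}C^i(\theta)\qquad(v\in H_\theta).\tag{3.6}$$

For generic $\theta$ such that $H_\theta$ meets $U'$, three statements hold:

- each $C^i(\theta)$ has its maximal rank $r_i$;
- (3.5) holds generically on $H_\theta\cap U'$;
- $\beta^\circ$ has no nonzero relation on $H_\theta\cap U'$, by Theorem 3.1.

Call such $\theta$ good. If $\theta$ is good and $\zeta\perp B(H_\theta)$, then $(M^i)^T\zeta$ is a relation for $\beta^\circ$ on $H_\theta\cap U'$, by (3.4) and (3.5). It must vanish on $H_\theta$. Therefore

$$\operatorname{range}C^i(\theta)\subset B(H_\theta)\quad\text{for good }\theta.\tag{3.7}$$

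For $\lambda\in R^N$, consider the semialgebraic set

$$S^i(\lambda)=\{v\in U':\lambda\in\operatorname{range}M^i(v)\}.$$

Suppose that it is infinite. Then it contains an arc, and all hyperplanes in some nonempty open set meet this arc. By (3.6), the minors of order $r_i+1$ of $[C^i(\theta),\lambda]$ vanish on that open set, hence identically. By (3.7), $\lambda\in B(H_\theta)$ for every good $\theta$.

Now let $v\in U'$ satisfy (3.5), and choose a good $\theta$ with $v\notin H_\theta$. By (3.4), some $\beta^i(v)$ lies outside $B(H_\theta)$. It is a positive multiple of some $\lambda\in\Lambda$. The set $S^i(\lambda)$ contains $v$, and it is finite by the preceding paragraph.

The set

$$\Gamma=\bigcup_i\{(\lambda,v):v\in S^i(\lambda),\ S^i(\lambda)\text{ is finite}\}$$

is semialgebraic and has finite fibers over $\lambda$. It is thus a countable union of graphs of Lipschitz maps $\Phi_l$ on compact sets $K_l\subset R^N$. We have shown that the compact sets $\Phi_l(K_l\cap\Lambda)$ cover a comeager subset of $U'$. By Baire's theorem, one of them has an interior point. Since $\Phi_l$ is Lipschitz, $\mathcal H^m(\Lambda)>0$. ∎

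## 4 Lower Bounds on the Index Dimension

Our first result needs the following condition at a single point $\bar x\in X$.

**(A1)** There are a nonempty open set $U\subset R^m$ and a continuous map $\kappa:U\to V(\bar x)$ with the following property. For every hyperplane $H$ meeting $U$, some $d_H\in R^n$ satisfies $d_H^T\nabla_xg(\bar x,v)\le0$ for all $v\in V(\bar x)$, and

$$\{b\in U:d_H^T\nabla_xg(\bar x,\kappa(b))=0\}=H\cap U.$$

Problem (1.5) satisfies (A1) at the constant polynomial $q_{\bar x}=1$. Take $\kappa$ to be the identity on the interior of $V$. Take $d_H$ to be the coefficient vector of $-\ell^2$, where $\ell$ is an affine function with zero set $H$.

**Theorem 4.1** *Let $m\ge2$ and let (A1) hold at $\bar x$. Suppose that a reformulation preserves stationarity at some $\bar z$ with $\pi(\bar z)=\bar x$, and that $\nabla_zh(\bar z,\cdot)$ is Hölder continuous with exponent $\gamma\in(0,1]$. Then*

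$$\mathcal H^{\gamma m}(W(\bar z))>0.$$

*In particular, if $W\subset R^k$, then $k\ge\gamma m$. If $W$ is a box in $R^k$ and $h$ is of class $C^2$, then $k\ge m$.*

**Proof.** Put

$$K=\operatorname{cone}\{\nabla_xg(\bar x,v):v\in V(\bar x)\},\qquad\Lambda=\{\nabla_zh(\bar z,w):w\in W(\bar z)\},$$

and let $C=\operatorname{cone}\Lambda$ and $A=\nabla\pi(\bar z)$. The set $\Lambda$ is compact. Preservation of stationarity for the objectives $f(x)=-c^Tx$ says that

$$c\in K\iff Ac\in C.\tag{4.1}$$

Let $\nu(b)=\nabla_xg(\bar x,\kappa(b))\in K$. By Carathéodory's theorem and Borel selection,

$$A\nu(b)=\sum_{i=1}^N\beta^i(b)$$

with Borel maps $\beta^i:U\to R_+\Lambda$. For a hyperplane $H$ meeting $U$, define the convex cone

$$C_H=\{\lambda\in C:\ Ac-\lambda\in C\text{ for some }c\in K\text{ with }d_H^Tc=0\},$$

and put $B(H)=C_H-C_H$. We verify (3.4).

If $b\in H$, then the choice $c=\nu(b)$ shows that each $\beta^i(b)$ belongs to $C_H$.

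Conversely, suppose that all $\beta^i(b)$ belong to $B(H)$. Then $A\nu(b)=\lambda_1-\lambda_2$ with $\lambda_1,\lambda_2\in C_H$. Let $c$ be associated with $\lambda_1$ as in the definition of $C_H$. We have

$$A(c-\nu(b))=(Ac-\lambda_1)+\lambda_2\in C,$$

so $c-\nu(b)\in K$ by (4.1). As $d_H$ is nonpositive on $K$ and $d_H^Tc=0$, we obtain $d_H^T\nu(b)=0$. Thus $b\in H$.

Theorem 3.2 gives $\mathcal H^m(\Lambda)>0$. A $\gamma$-Hölder map sends $\mathcal H^{\gamma m}$-null sets to $\mathcal H^m$-null sets, and the assertions follow. ∎

By Lemma 2.1, the hypothesis on stationarity holds automatically for convex reformulations of (1.5).

Condition (A1) requires infinitely many active indices, and a perturbation of the data can destroy it. We next give a condition that is stable. Let $g$ be affine in $x$ and real analytic in $v$ near $V$.

**(A2)** There are $\bar x\in X$, $\bar v\in\operatorname{int}V$ and constants $0<c\le C$ such that

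$$c\|v-\bar v\|^4\le-g(\bar x,v)\le C\|v-\bar v\|^4\qquad(v\in V),$$

and the third-order Taylor polynomials at $\bar v$ of the components of $\nabla_xg$ span all polynomials of degree at most three.

For example, (A2) holds for $g=q_x-1$ when $q_x$ ranges over the quartic polynomials with mean zero on $V$. Here $X$ is compact and has a Slater point.

These properties persist under $C^4$-small changes of the coefficient functions. Indeed, the spanning condition is open, and it allows a small correction of $\bar x$ that again annihilates the cubic Taylor polynomial at $\bar v$. The change in $g(\bar x,\cdot)$ is then bounded by a small multiple of $\|v-\bar v\|^4$.

**Theorem 4.2** *Let $m\ge2$, let $g$ be affine in $x$ and analytic in $v$, and let (A2) hold. Consider a convex reformulation in which $Z$ is compact, $W$ is a compact subanalytic set, and $h$ is subanalytic on $B\times W$ for every closed ball $B$. Then $\dim W\ge m$.*

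**Proof.** Assume $\bar v=0$. Put $s=-g$, and let $\mathcal L$ be the span of the components of $\nabla_xg$. The functions $s(x,\cdot)$ are exactly the elements of $s(\bar x,\cdot)+\mathcal L$.

By (A2) there is a linear map $P\mapsto\varphi_P$ from cubics into $\mathcal L$ with $\varphi_P-P=O(\|v\|^4)$. Fix $t>0$ so small that $\sigma_P=s(\bar x,\cdot)+t\varphi_P$ satisfies

$$\tfrac c2\|v\|^4\le\sigma_P(v)-tP(v)\le2C\|v\|^4\qquad(v\in V)\tag{4.2}$$

for every quadratic $P$ with coefficients in $[-2,2]$. If such a $P$ is nonnegative, then $\sigma_P=s(x,\cdot)$ for some $x\in X$.

*Step 1. Any two points near $0$ are active at a common feasible point.* Write the points as $b$ and $b+\delta e$, with $\|e\|=1$. Use orthonormal coordinates $(\tau,y)\in R\times R^{m-1}$ centered at $b$, with $\tau$ along $e$. Taylor's formula in $y$ and interpolation in $\tau$ express any smooth $\varphi$ near $0$ as

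$$\varphi=r_0(\tau)+\sum_jr_j(\tau)y_j+\mu^TS(v)\mu,\qquad\mu=(\tau(\tau-\delta),\,y).$$

Here $r_0$ is the cubic Hermite interpolant of $\varphi(\cdot,0)$ at $0,0,\delta,\delta$, and $r_j$ is the affine interpolant of $\partial_{y_j}\varphi(\cdot,0)$ at $0,\delta$. The entries of the symmetric matrix $S(v)$ are divided differences and integral remainders. All these quantities are linear in $\varphi$ and continuous in $b,\delta,v$ and the frame, including at $\delta=0$.

At $b=0$, $\delta=0$, the coefficients of $r_0$ and the $r_j$ are Taylor coefficients of order at most three. They can therefore be prescribed arbitrarily by an element of $\mathcal L$. For $\varphi=\sigma_P$ with $P(v)=\|v\|^2-(e^Tv)^2$, they vanish. Moreover, by (4.2), $S(0)=\operatorname{diag}(c',t,\dots,t)$ with $c'\ge c/2$.

Hence, for small $b$ and $\delta$ and uniformly in the frame, a small correction of $\sigma_P$ from $\mathcal L$ makes $r_0$ and all $r_j$ zero. The corrected function equals $\mu^TS\mu$, with $S$ positive definite on a fixed neighborhood of $0$. Outside that neighborhood it is positive by (4.2). So it is nonnegative on $V$ and vanishes at both points. Let $U_0$ be a ball around $0$ on which this conclusion holds.

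*Step 2. Reduction to linear inequalities.* For $v\in U_0$, the affine function $z\mapsto s(\pi z,v)$ attains its minimum $0$ over $Z$ at some $z_v$. The KKT conditions give

$$s(\pi z,v)=\sum_iu_i\ell_i(z),\qquad\ell_i(z)=-\nabla_zh(z_v,w^i)^T(z-z_v),$$

with at most $N$ terms, $u_i>0$ and $w^i\in W(z_v)$. By convexity, $\ell_i+h(\cdot,w^i)\ge0$ on $R^N$. In particular $\ell_i\ge0$ on $Z$.

If $z\in Z$ and $s(\pi z,v)=0$, then $\ell_i(z)=0=h(z,w^i)$. Thus $z$ minimizes $\ell_i+h(\cdot,w^i)$, and $-\ell_i$ is the linearization of $h(\cdot,w^i)$ at $z$. By Step 1, one $z$ serves any two points of $U_0$. So $\ell_i$ is determined by $w^i$ alone.

The set $\Lambda$ of all affine functions $\ell_i$ that arise in this way is therefore the image of a definable subset of $W$ under a definable map. Hence $\dim\Lambda\le k:=\dim W$. Regard affine functions as vectors acting on $\hat z=(1,z)$. We may choose definable maps $\lambda^1,\dots,\lambda^N:U_0\to R_+\Lambda$ with

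$$s(\pi z,v)=\sum_i\lambda^i(v)^T\hat z.$$

*Step 3. Magnification.* For small $\rho>0$ and unit vectors $a\in R^{m+1}$, choose $z(\rho,a)\in Z$ definably so that $s(\pi z,\cdot)=\sigma_P$ with $P(v)=(a^T(\rho,v))^2$. For $\|b\|<1$, put

$$T_i(\rho,a,b)=\lambda^i(\rho b)^T\hat z(\rho,a)/(t\rho^2).$$

By Step 2 and (4.2),

$$T_i\ge0,\qquad\sum_iT_i=(a^T(1,b))^2+O(\rho^2).\tag{4.3}$$

For fixed $\rho$, the vectors $\hat z(\rho,a)$ form a bounded set. Choose among them a basis of their span whose volume is at least half the supremum. By Cramer's rule,

$$\hat z(\rho,a)=\sum_{j=1}^{N+1}\alpha_j(\rho,a)\,\hat z(\rho,a^j(\rho)),\qquad|\alpha_j|\le2,$$

with repetitions among the $a^j$ if needed. These choices can be made definably.

Let $M_\rho$ have the rows $\hat z(\rho,a^j(\rho))^T/(t\rho^2)$. The vectors $M_\rho\lambda^i(\rho b)$ are bounded by (4.3), and $T_i=\alpha(\rho,a)^TM_\rho\lambda^i(\rho b)$. Let $\beta^i(b)$ and $\alpha(a)$ be the limits of $M_\rho\lambda^i(\rho b)$ and $\alpha(\rho,a)$ as $\rho\downarrow0$. They exist and are definable, and

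$$\alpha(a)^T\beta^i(b)\ge0,\qquad\sum_i\alpha(a)^T\beta^i(b)=(a^T(1,b))^2.$$

So (3.4) holds with $B(H)=\alpha(a)^\perp$ for $H=\{b:a^T(1,b)=0\}$.

The definable set of pairs $(\rho,M_\rho\lambda)$, with $\rho>0$ small and $\lambda\in R_+\Lambda$, has dimension at most $k+2$. The part of its closure over $\rho=0$ is therefore a closed cone of dimension at most $k+1$, and it contains every $\beta^i(b)$. Its unit vectors form a compact definable set of dimension at most $k$. Theorem 3.2 gives $k\ge m$. ∎

## 5 Examples and Sharpness

**Trigonometric polynomials.** Let $q_x$ in (1.5) range over the trigonometric polynomials of degree at most $D$, $D\ge2$, on $[-\pi,\pi]^m$. Then (A1) holds at $q_{\bar x}=1$. Take $\kappa(b)=(\arcsin b_j)_j$ and use the functions $-(a_0+\sum_ja_j\sin v_j)^2$.

**Semidefinite constraints.** The cone $S^{m+1}_+$ of positive semidefinite matrices is given by $g(x,v)=-e(v)^Txe(v)$. Condition (A1) holds at $\bar x=0$. On a small open set, choose $\kappa$ with $e(\kappa(b))=(1,b)/\|(1,b)\|$, and take $d_H=aa^T$.

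**Corollary 5.1** *Let $m\ge2$, let $\Lambda\subset R^N$ be compact, and let $L$ be a linear subspace. Suppose that $S_+^{m+1}$ is a linear image of*

$$Z=\{z\in L:\lambda^Tz\le0,\ \forall\,\lambda\in\Lambda\}.$$

*If $Z$ has a Slater point, or if $\Lambda$ is semialgebraic, then $\mathcal H^m(\Lambda)>0$.*

**Proof.** In the first case, apply Lemma 2.1 and Theorem 4.1 in the space $L$, with $W=\Lambda$ and $\bar z=0$.

In the second case, replace $L$ by the span of $Z$. Replace $\Lambda$ by the closure of the set of its normalized nonzero projections on that span. This changes neither $Z$ nor semialgebraicity, and it does not raise the dimension. Every relative interior point of $Z$ is now a Slater point. The first case shows that the original $\Lambda$ has dimension at least $m$. ∎

Thus $S^{m+1}_+$ is not a linear image of a linear section of any finite product of cones of polynomials nonnegative on boxes of dimension below $m$, whatever their degrees. In particular, $3\times3$ semidefinite constraints cannot be expressed in this way through nonnegative univariate polynomials. Corollary 5.1 also recovers the corresponding statement for semidefinite blocks of order at most $m$, due to Fawzi [4] for $m=2$ and to Averkov [1] in general.

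**Proposition 5.1** *Let $1\le k<m$ and $0<\gamma<k/m$. Every problem (1.1) has a reformulation with $W=[0,1]^k$ that preserves stationarity everywhere and whose constraint gradients are $\gamma$-Hölder in the index.*

**Proof.** Divide $W$ into $2^{km}$ cubes of side $2^{-m}$. In each keep the concentric cube of side $2^{-k/\gamma}<2^{-m}$, and iterate to obtain a Cantor set. Divide $V$ repeatedly into $2^{km}$ boxes with ratio $2^{-k}$. Matching addresses maps the Cantor set onto $V$.

Points whose addresses first differ at level $j$ are at distance at least a constant times $2^{-jk/\gamma}$. Their images are at distance $O(2^{-jk})$. So the map is $\gamma$-Hölder. Extend each coordinate to a $\gamma$-Hölder function on $W$ and project onto $V$. For the resulting surjection $\phi$, take $h(x,w)=g(x,\phi(w))$ and let $\pi$ be the identity. ∎

The threshold $\gamma=k/m$ in Theorem 4.1 is therefore sharp. The other hypotheses cannot be omitted either:

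- The aggregated constraint $\int_V[g(x,v)]_+^3dv\le0$ is of class $C^2$ and needs no index set. Its gradient vanishes on $X$, so stationary points are lost.
- The parametrization $x=zz^T$ of $S^{m+1}_+$ by square matrices needs no constraints. It makes $z=0$ stationary for every objective, so false stationary points are created.
- The single constraint $\max_{v\in V}g(x,v)\le0$ retains the multipliers in its subdifferential, but it is not differentiable.
- Example (1.4) shows that an $m$-dimensional family of active gradients does not suffice in place of (A1).

## 6 Final Remarks

The method of [13] needs both an aggregated constraint and $m$ coordinates for each attainer. Theorem 4.1 shows that no general smooth reformulation with the same stationary points can dispense with even one of these coordinates. For exact $C^2$ reformulations that preserve stationarity, the classes of SIP problems with index dimension $1,2,3,\dots$ form a strictly increasing hierarchy.

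Our results concern exact reformulations that work for all linear objectives. They do not exclude local reduction near a nondegenerate solution of a particular problem. Nor do they address the choice of $p$ or the rate of convergence, which are the questions posed at the end of [13].

Two problems remain open here. One is whether Theorem 4.2 holds for reformulations that are merely smooth. The other is to determine the least index dimension of an arbitrary convex semialgebraic set.

## References

[1] G. Averkov, *Optimal size of linear matrix inequalities in semidefinite approaches to polynomial optimization*, SIAM J. Appl. Algebra Geom., 3 (2019), 128-151.

[2] A. Ben-Tal and A. Nemirovski, *On polyhedral approximations of the second-order cone*, Math. Oper. Res., 26 (2001), 193-205.

[3] L. van den Dries and C. Miller, *Geometric categories and o-minimal structures*, Duke Math. J., 84 (1996), 497-540.

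[4] H. Fawzi, *On representing the positive semidefinite cone using the second-order cone*, Math. Prog., 175 (2019), 109-118.

[5] J. Gouveia, P.A. Parrilo and R.R. Thomas, *Lifts of convex sets and cone factorizations*, Math. Oper. Res., 38 (2013), 248-264.

[6] R. Hettich and K.O. Kortanek, *Semi-infinite programming: theory, methods, and applications*, SIAM Review, 35 (1993), 380-429.

[7] A. Járai, *Regularity Properties of Functional Equations in Several Variables*, Springer, New York, 2005.

[8] A.S. Kechris, *Classical Descriptive Set Theory*, Springer, New York, 1995.

[9] A.N. Kolmogorov, *On the representation of continuous functions of several variables by superposition of continuous functions of one variable and addition*, Dokl. Akad. Nauk SSSR, 114 (1957), 953-956.

[10] E. Levin, J. Kileel and N. Boumal, *The effect of smooth parametrizations on nonconvex optimization landscapes*, Math. Prog., 209 (2025), 63-111.

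[11] G. Li and K. Shu, *Bounds on the semidefinite programming complexity of the Euclidean ball*, arXiv:2609.21089, 2026.

[12] R.S. Palais, *Some analogues of Hartogs' theorem in an algebraic setting*, Amer. J. Math., 100 (1978), 387-405.

[13] L. Qi, C. Ling, X. Tong and G. Zhou, *A smoothing projected Newton-type algorithm for semi-infinite programming*, Comput. Optim. Appl., 42 (2009), 1-30.

[14] J. Saunderson, *Limitations on the expressive power of convex cones without long chains of faces*, SIAM J. Optim., 30 (2020), 1033-1047.

[15] C. Scheiderer, *Semidefinite representation for convex hulls of real algebraic curves*, SIAM J. Appl. Algebra Geom., 2 (2018), 1-25.

[16] C. Scheiderer, *Spectrahedral shadows*, SIAM J. Appl. Algebra Geom., 2 (2018), 26-44.

[17] K.L. Teo, V. Rehbock and L.S. Jennings, *A new computational algorithm for functional inequality constrained optimization problems*, Automatica, 29 (1993), 789-792.

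[18] V. Timorin, *Planarizations and maps taking lines to linear webs of conics*, Math. Res. Lett., 19 (2012), 899-907.

[19] A.G. Vitushkin, *On Hilbert's thirteenth problem and related questions*, Russian Math. Surveys, 59 (2004), 11-25.
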